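# A Short Proof of Hoffman's Theorem on Approximate Solutions of Linear Inequalities

Claude

*Autonomous unpublished manuscript*

Hoffman's theorem bounds the distance from a point to the solutions of a consistent finite system $Ax\le b$ by a constant multiple of the size of $(Ax-b)^+$. We prove the theorem, for all the measuring functions admitted in its original statement, by induction on the number of variables. The inductive step consists of dropping one perpendicular. When the rows of $A$ have unit length, the same step yields an explicit constant, independent of $b$, that bounds the Euclidean distance in terms of the largest violation.

## 1. Introduction

Suppose that the system

$$A_i\cdot x=a_{i1}x_1+\dots+a_{in}x_n\le b_i\qquad(i=1,\dots,m),\tag{1}$$

written $Ax\le b$, has a solution. Hoffman¹ proved in 1952 that a point violating (1) by a small amount lies within a proportionally small distance of a solution. This note gives a simpler proof.

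The shortest earlier argument known to us is a trimmed form of Hoffman's own, which rests on two lemmas of Agmon. It takes the solution nearest to $x$ and uses its optimality to place the displacement in the normal cone of the active inequalities. It then applies compactness to the unit vectors of each such cone. Other proofs use duality,² decompositions in polyhedral cones,³ or variational criteria for error bounds.⁴

The proof below needs no nearest solution, optimality condition, cone, multiplier, or theorem of the alternative. Among the inequalities that $x$ violates, one has a bounding hyperplane that meets the solution set. The point $x$ is close to that hyperplane, and on the hyperplane there is one variable fewer. No limiting argument enters the induction. Compactness is used only at the end, to compare a general measuring function with Euclidean length.

The ingredients are familiar. Lemma 1 is the ratio test of the simplex method, and descent to a bounding hyperplane has been used in linear programming, in nearest-point algorithms, and in inductive proofs of Farkas' lemma.⁵ We know of no earlier proof of Hoffman's theorem that proceeds in this way.

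## 2. The Main Theorem

**Definitions.** Euclidean length is written $|y|$, and $y^+$ is the vector with coordinates $\max(y_i,0)$. A *measuring function* on $k$-space is a continuous real function $F_k$ such that

$$F_k(y)>0\ \text{ for } y\ne0,\qquad F_k(ty)=tF_k(y)\ \text{ for } t\ge0.\tag{2}$$

It need not be convex or symmetric.

**Theorem (Hoffman).** *If (1) is consistent and $F_n$, $F_m$ are measuring functions, there is a $c>0$ with the following property. For every $x$, some solution $x_0$ of (1) satisfies*

$$F_n(x-x_0)\le c\,F_m\big((Ax-b)^+\big).$$

In the two lemmas, $f_1,\dots,f_m$ are affine functions on a finite-dimensional Euclidean space $E$. The set $\Omega$ on which all of them are $\le0$ is assumed nonempty, and

$$r(x)=\max\big(0,f_1(x),\dots,f_m(x)\big)$$

is the largest violation at $x$.

**Lemma 1.** *If $x\notin\Omega$, then some $f_i$ is positive at $x$ and vanishes at a point of $\Omega$.*

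*Proof.* Travel along the segment from a point of $\Omega$ to $x$. A function with $f_j(x)\le0$ is $\le0$ all the way. A function with $f_j(x)>0$ has exactly one zero on the segment and is $\le 0$ up to that zero. The first of these zeros therefore lies in $\Omega$. ∎

**Lemma 2.** *There is a $C>0$ such that, for every $x\in E$, some $x_0\in\Omega$ satisfies $|x-x_0|\le C\,r(x)$.*

*Proof.* We use induction on $\dim E$. A constant $f_i$ is $\le0$ and may be discarded. If no function remains, as happens when $\dim E=0$, take $x_0=x$. Otherwise divide each $f_i$ by the length of its gradient. This preserves $\Omega$ and changes $r$ by a factor lying between two positive constants. We may thus assume that each $f_i$ is the signed distance from a hyperplane $H_i$.

If $H_i$ meets $\Omega$, the system restricted to $H_i$ is consistent, so the lemma holds for it by induction. Let $C'>0$ serve as the constant for all of these finitely many restrictions.

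For $x\in\Omega$ take $x_0=x$. For $x\notin\Omega$, Lemma 1 gives an $i$ such that $f_i(x)>0$ and $H_i$ meets $\Omega$. Let $x'$ be the foot of the perpendicular from $x$ to $H_i$. Then

$$|x-x'|=f_i(x)\le r(x),\qquad r(x')\le r(x)+|x-x'|\le2r(x),$$

since no $f_j$ changes by more than the distance moved. By the choice of $C'$, some $x_0\in\Omega\cap H_i$ has $|x'-x_0|\le2C'r(x)$. Hence $|x-x_0|\le(1+2C')\,r(x)$. ∎

*Proof of the theorem.* Let $\beta$ be the maximum of $F_n$ and $\alpha$ the minimum of $F_m$ on the respective unit spheres. Both are positive by (2). Lemma 2, with $f_i(x)=A_i\cdot x-b_i$, gives a solution $x_0$ for which

$$F_n(x-x_0)\le\beta|x-x_0|\le\beta C\,r(x)\le\beta C\,|(Ax-b)^+|\le\frac{\beta C}{\alpha}\,F_m\big((Ax-b)^+\big).\tag{3}$$

Take $c=\beta C/\alpha$. ∎

## 3. An Estimate of c

The proof is now complete. We add that unwinding the induction gives a constant that does not depend on $b$. This independence is well known, as are determinantal estimates¹ and formulas for the best constant.⁶ The estimate below is included only to show that the same method reaches it.

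We keep $f_i(x)=A_i\cdot x-b_i$. For a linearly independent set $S$ of rows of $A$, let $V(S)$ be the square root of their Gram determinant.

**Proposition.** *Suppose that the rows of $A$ have unit length. For every $b$ such that (1) is consistent, Lemma 2 holds with*

$$C=\max_S\frac{\#S}{V(S)},\tag{4}$$

*where $S$ ranges over the nonempty linearly independent sets of rows.*

*Proof.* Fix $x\notin\Omega$ and put $\varepsilon=r(x)$. We choose rows one at a time, maintaining three conditions after $j$ choices:

- the chosen rows are linearly independent;
- the flat $L_j$ on which the corresponding $f_i$ vanish meets $\Omega$;
- we have a point $p_j\in L_j$ with $p_j-x$ in the span of the chosen rows.

Begin with $L_0$ the whole space and $p_0=x$. Write $d_j=|p_j-x|$.

If $p_{j-1}\notin\Omega$, apply Lemma 1 in $L_{j-1}$. It gives an $i$ such that $f_i(p_{j-1})>0$ and $f_i$ vanishes at a point of $\Omega\cap L_{j-1}$. Choose the row $A_i$, and write $A_i=u+v$, with $v$ in the span of the earlier rows and $u$ orthogonal to that span. Since $f_i$ is not constant on $L_{j-1}$, the number $h_j=|u|$ is positive. Also $h_j^2+|v|^2=1$. The three conditions are preserved by setting

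$$p_j=p_{j-1}-f_i(p_{j-1})\,u/h_j^2 .$$

Because $p_{j-1}-x$ is orthogonal to $u$,

$$0<f_i(p_{j-1})=f_i(x)+v\cdot(p_{j-1}-x)\le\varepsilon+|v|\,d_{j-1},$$

and, by Pythagoras' theorem,

$$h_j^2d_j^2=h_j^2d_{j-1}^2+f_i(p_{j-1})^2\le h_j^2d_{j-1}^2+\big(\varepsilon+|v|\,d_{j-1}\big)^2\le(d_{j-1}+\varepsilon)^2 .$$

Put $V_0=1$ and $V_j=h_1\cdots h_j\le1$. The last inequality gives

$$V_jd_j\le V_{j-1}d_{j-1}+\varepsilon.\tag{5}$$

The chosen rows are independent, so the process stops after some $k\le n$ steps, at a point $p_k\in\Omega$. If $S$ is the set of chosen rows, then $V_k=V(S)$ by Gram–Schmidt orthogonalization. Summing (5) gives $|x-p_k|\le k\varepsilon/V(S)$. ∎

For an arbitrary $A\ne0$, delete the zero rows and normalize the others. Then (3) and (4) give a constant $c$ that depends only on $A$, $F_n$ and $F_m$.

---

¹ A. J. Hoffman, On approximate solutions of systems of linear inequalities, *J. Research Nat. Bur. Standards* **49** (1952), 263–265. The two lemmas and a determinantal estimate are credited there to S. Agmon; see The relaxation method for linear inequalities, *Canad. J. Math.* **6** (1954), 382–392.

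² O. Güler, A. J. Hoffman and U. G. Rothblum, Approximations to solutions to systems of linear inequalities, *SIAM J. Matrix Anal. Appl.* **16** (1995), 688–696; J. V. Burke and P. Tseng, A unified analysis of Hoffman's bound via Fenchel duality, *SIAM J. Optim.* **6** (1996), 265–282.

³ W. Cook, A. M. H. Gerards, A. Schrijver and É. Tardos, Sensitivity theorems in integer linear programming, *Math. Programming* **34** (1986), 251–264; D. Dadush, B. Natura and L. A. Végh, Revisiting Tardos's framework for linear programming, arXiv:2009.04942, section 3.

⁴ A. D. Ioffe, Metric regularity. Theory and applications: a survey, arXiv:1505.07920, section 7.4.

⁵ R. Seidel, Small-dimensional linear programming and convex hulls made easy, *Discrete Comput. Geom.* **6** (1991), 423–434; D. Bartl, A very short algebraic proof of the Farkas lemma, *Math. Methods Oper. Res.* **75** (2012), 101–104. Closest to the construction used here are the recursive nearest-point methods of M. Stromberg, A class of algorithms for quadratic minimization, arXiv:2302.09139, and of Euclidean distance to convex polyhedra and application to class representation in spectral images, arXiv:2503.20328, section 4.3.

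⁶ J. Peña, J. Vera and L. F. Zuluaga, New characterizations of Hoffman constants for systems of linear constraints, arXiv:1905.02894, and the references there.

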